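# Markov Perfect Equilibria in General-Sum Networked Games: A Sharp Entropy Threshold for Polynomial-Time Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic general-sum Markov games in which $n$ agents with local states interact on a bounded-degree network. The global state space is exponential in $n$, and existing localized methods need a common reward or a potential function. We determine how much entropy regularization makes Markov perfect equilibria tractable without either. Suppose that neighboring states have total influence at most $\rho<1$ on each transition and at most $\ell$ on each reward. The critical entropy weight is then $\tau_c=2\ell/(1-\rho)^2$. We first prove an impossibility result: at every weight below $\tau_c$, equilibria can be non-unique and are PPAD-hard to approximate, at constant degree, horizon and accuracy. At every weight above $\tau_c$, the equilibrium is unique, and we compute an $\varepsilon$-equilibrium in time $\widetilde O(n)\cdot\mathrm{poly}(H/\varepsilon)$ on any bounded-degree graph with any horizon $H$. The computed policies use $O(\log(H/\varepsilon))$-hop information, and the guarantee covers deviations that see the entire history. With a simulator, $O(H^3\varepsilon^{-2}\log(nH))$ samples suffice.

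## 1 Introduction

Markov games describe firms, network users and learning agents that pursue different goals in a shared dynamic environment. When each agent has its own state, the number of global states is exponential in the number of agents. This is a long-standing obstacle to computing Markov perfect equilibria (Pakes and McGuire, 2001). Algorithms that avoid enumerating joint actions still enumerate these states (Jin et al., 2021; Daskalakis et al., 2023).

Networked multi-agent reinforcement learning (MARL) addresses the obstacle through local interaction (Qu et al., 2020, 2022). For cooperative agents with local policies, Zhang, Murthy, Shi and Wierman (2026) recently combined two ideas. Sufficiently strong entropy dominates the coupling between agents. Also, a $k$-hop critic is a linear approximation of the global critic, so a compact linear class can replace its exponentially large table.

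Two difficulties arise when these ideas are brought to general-sum games. First, there is no common objective to make concave, and locality cannot be imposed on the policies: an agent may profit from watching distant states, and others must then watch them too. Second, accuracy $\varepsilon$ calls for a radius of order $\log(1/\varepsilon)$, whose table can have $\exp(\mathrm{poly}(1/\varepsilon))$ entries. One needs a small linear class with no approximation floor. We therefore ask:

> *Can Markov perfect equilibria of general-sum networked games be computed in polynomial time?*
>
> *How much entropy does this require?*

**Our contributions.** We answer both questions for weakly interacting episodic games.

1. **Hardness below $\tau_c$.** Agents who respond to a signal prolong its life, which increases the incentive of earlier agents to respond. Below $\tau_c$ this amplification can be made arbitrarily large, and we use it to prove PPAD-hardness and non-uniqueness (Theorem 1).
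2. **Uniqueness from $\tau_c$ upward.** The same amplification stays bounded for $\tau\ge\tau_c$, whatever the number of agents, degree or horizon (Theorem 2).
3. **A fully polynomial algorithm above $\tau_c$.** Our critic is a fixed linear combination of critics for subnetworks of logarithmic size. A table of constant radius stabilizes it over long horizons (Theorem 3 and Corollary 1).

## 2 Preliminaries

### 2.1 Networked Markov Games

The agents are the vertices of an undirected graph with distance $d$. Let $N_i^k=\{j:d(i,j)\le k\}$ and $N_i=N_i^1$, and assume $|N_i|\le\Delta$. At time $t\in\{1,\dots,H\}$, agent $i$ has a state $s_i$ and chooses an action $a_i\in\mathcal A_{i,t}$. All local state and action sets have size at most $q$. The agent receives $r_{i,t}(s_{N_i},a_i)\in[-1,1]$. The next states are drawn independently, with $s_i'\sim P_{i,t}(\cdot\mid s_{N_i},a_i)$.

A Markov policy $\pi_{i,t}(\cdot\mid s)$ may depend on the global state, and agents randomize independently. With Shannon entropy $\mathcal H$ and weight $\tau>0$, the value of agent $i$ is
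$$V^\pi_{i,t}(s)=\mathbb E_\pi\Big[\sum_{t'=t}^H r_{i,t'}+\tau\mathcal H\big(\pi_{i,t'}(\cdot\mid s(t'))\big)\ \Big|\ s(t)=s\Big].$$

**Definition 1.** A Markov profile is an *$\varepsilon$-Markov perfect equilibrium* ($\varepsilon$-MPE) if, from every $(t,s)$, no agent can raise its value by more than $\varepsilon$ through any history-dependent deviation.

To compute an $\varepsilon$-MPE means to output a description from which its action probabilities can be evaluated in polynomial time. Exact equilibria also describe the unregularized game with private Gumbel payoff shocks of scale $\tau$, a standard model of dynamic competition (Aguirregabiria and Mira, 2007).

### 2.2 Influence and the Critical Weight

Let $f$ map a finite product space into a normed space. For a set $S$ of coordinates, define
$$\|\partial_S f\|=\max_{x,y}\Big\|\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(y_T,x_{-T})\Big\|.$$
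The *total influence* on a function of the state is $I(f)=\sum_j\|\partial_{\{j\}}f\|$. We use the maximum norm for vectors indexed by actions, and total variation $\frac12\|\cdot\|_1$ for distributions. For families of distributions indexed by actions, we use the maximum total variation.

**Assumption 1.** There are $\rho\in[0,1)$ and $\ell>0$ such that $I(P_{i,t})\le\rho$ and $I(r_{i,t})\le\ell$ for all $i,t$.

The transition condition is that of Qu et al. (2020), except that we do not restrict the effect of an agent's own action. Set
$$\tau_c=\frac{2\ell}{(1-\rho)^2}.$$
We treat $\rho,\ell,\tau$ as fixed rational numbers. In constructions and proofs we divide the rewards by $\tau$. Then $\tau=1$, and being above the threshold means $\ell<(1-\rho)^2/2$.

### 2.3 The Stage Game

Write $\mathrm{lse}(u)=\log\sum_a e^{u_a}$, and let $\sigma=\nabla\mathrm{lse}$ be the softmax. Fix $(t,s)$, continuation values $V_i$, and mixed actions $p=(p_j)$. Define
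$$Q_i(a)=r_{i,t}(s,a)+\mathbb E\,V_i(s'),\tag{1}$$
where $s_i'\sim P_{i,t}(\cdot\mid s,a)$, and $s_j'\sim\nu_j:=\sum_b p_j(b)P_{j,t}(\cdot\mid s,b)$ for $j\ne i$. The regularized best response is $\sigma(Q_i)$, with value $\mathrm{lse}(Q_i)$. A *stage equilibrium* is a fixed point of the response map $p\mapsto(\sigma(Q_i))_i$.

**Lemma 1 (Entropy dominance).** If $I(V_i)\le1$ for all $i$, the response map is a $\frac12$-contraction in $\max_j\|p_j-p_j'\|$.

*Proof.* Changing one marginal at a time gives
$$|\mathbb E_{\otimes\nu}V-\mathbb E_{\otimes\nu'}V|\le\sum_j\|\partial_{\{j\}}V\|\,\|\nu_j-\nu_j'\|.\tag{2}$$
Hence $Q_i$ is $1$-Lipschitz in $p$. Moreover, $\|D\sigma[v]\|=\frac12\mathbb E_\sigma|v-\mathbb E_\sigma v|\le\frac12\|v\|_\infty$. ∎

## 3 Impossibility Results

Lemma 1 needs continuation values of small influence. Those values depend on the equilibrium policies, which creates the following feedback.

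**Challenge: strategic amplification.** If action values have influence $L$, policies can have influence $L/2$. A signal then survives each step with factor $\rho+L/2$ instead of $\rho$, and the influence on earlier values becomes
$$\ell+(\rho+L/2)L.\tag{3}$$
This map has a fixed point exactly when $\ell\le(1-\rho)^2/2$. We construct games that follow (3) arbitrarily closely.

**Theorem 1 (Hardness below the threshold).** Let $0<\tau<\tau_c$. There are constants $\Delta$, $H$ and $\varepsilon>0$ such that computing an $\varepsilon$-MPE under Assumption 1 is PPAD-hard, even with $q=2$. Some games in this class have more than one exact MPE.

*Proof sketch.* We nest groups of agents, each of whom bets on a signal that further agents amplify. After a constant number of levels, the slope given by (3) is large enough for simultaneous decisions to implement the gates of a cyclic circuit. Appendix B gives the proof.

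## 4 Algorithm and Analysis

Fix a reference symbol $0$ in each local state space, and give each agent a switch $w_j\in\{0,1\}$. We replace $P_{j,t}$ by $w_jP_{j,t}+(1-w_j)\delta_0$, where $\delta_0$ is the point mass at $0$. The original game is $w=\mathbf 1$, and $w=1_T$ keeps only the agents of $T$ switched on.

**Re-centered recursion.** For a constant radius $K$, define the averaged truncation
$$R_if(s,w)=\frac1K\sum_{k=1}^K f\big((s_{N_i^k},0),w\big).$$
Put $V_{i,H+1}=0$. Let $Q_{i,t}(s,w)$ be (1) at the stage equilibrium with switches $w$ and continuation values $V_{j,t+1}(\cdot,w)$. Set
$$G_{i,t}=\mathrm{lse}(Q_{i,t}),\qquad V_{i,t}(s,w)=U_{i,t}(s_{N_i^K})+G_{i,t}(s,w)-R_iG_{i,t}(s,w).\tag{4}$$
Here $U_{i,t}$ is a stored table approximating $R_iG_{i,t}(\cdot,\mathbf 1)$. All subnetworks share this short-range part of the critic and compute only the remainder.

**Linear critic.** Let $C_i(T)$ be the set of agents of $T$ reachable from $i$ by jumps of length at most $K$, each landing in $T$. Call $S$ a *cluster of $i$* if $C_i(S)=S$. For a function $F$ of the switches, define
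$$\mathcal E_iF=\sum_{\substack{S\text{ cluster of }i\\|S|\le m}}c_{|S|}\sum_{T\subseteq S}(-1)^{|S\setminus T|}F(1_T).\tag{5}$$
The weights $c_k\in[0,1]$ are given in Lemma 7 and do not depend on the instance.

**Algorithm 1: Re-centered cluster iteration**

1. For $t=H,\dots,1$ and each agent $i$:
   - Use (4) and the stored tables to compute $Q_{i,t}(\cdot,1_T)$ and $G_{i,t}(\cdot,1_T)$ for every $T$ in (5).
   - Store $\widehat Q_{i,t}=\mathcal E_iQ_{i,t}$ as a sum of tables.
   - Store $U_{i,t}=R_i\mathcal E_iG_{i,t}$.
2. Return $\widehat\pi_{i,t}(\cdot\mid s)=\sigma(\widehat Q_{i,t}(s))$.

### 4.1 Analysis of the Exact Equilibrium

**Theorem 2 (Uniqueness).** Under Assumption 1 with $\tau\ge\tau_c$, the game has exactly one subgame-perfect equilibrium, and it is Markov. Its policies satisfy $I(\pi_{i,t})\le(1-\rho)/2$.

### 4.2 Analysis of the Critic

A small linear class requires control of interactions of every order. For a set $S$ consisting of state coordinates $S_s$ and switches $S_w$, let $d_i(S)=\max_{j\in S_s}d(i,j)$, with $d_i(S)=0$ if $S_s=\emptyset$. For a small $z>0$, define
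$$[f]_i=\sum_{S\ne\emptyset}z^{|S_s|+2|S_w|}\,e^{z d_i(S)}\,\|\partial_Sf\|.$$
Let $\langle f\rangle$ be the part of this sum with $S_s=\emptyset$.

**Lemma 2 (Critic stability).** Under Assumption 1 with $\tau>\tau_c$, there are $z$, $K$ and $\bar\delta>0$, depending only on $(\rho,\ell,\tau,\Delta,q)$, with the following property. For every $\delta\le\bar\delta$, a choice $m=O(\log(1/\delta))$ gives, for all $i,t$,
$$[V_{i,t}]_i\le(1-\rho)z,\qquad\langle V_{i,t}\rangle\le z^2,\tag{6}$$
$$\|\widehat Q_{i,t}-Q_{i,t}(\cdot,\mathbf 1)\|_\infty\le\delta,\qquad\|V_{i,t}(\cdot,\mathbf 1)-G_{i,t}(\cdot,\mathbf 1)\|_\infty\le\delta.\tag{7}$$
This remains true if $\widehat Q_{i,t}$ and $U_{i,t}$ are stored with numerical error at most $\delta/2$.

To first order in $z$, the seminorm obeys (3), so the threshold is unchanged. Transitions contract dependence on states but not dependence on switches. Re-centering keeps the latter from accumulating.

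### 4.3 Analysis of the Policy

**Theorem 3 (Fully polynomial computation).** Under Assumption 1 with $\tau>\tau_c$, Algorithm 1 deterministically computes an $\varepsilon$-MPE, for any $\varepsilon\le1/2$, in time $\widetilde O(n)\cdot(H/\varepsilon)^{C}$. Each policy depends only on states within $O(\log(H/\varepsilon))$ hops. The constants depend only on $(\rho,\ell,\tau,\Delta,q)$.

**Corollary 1 (Learning).** In the same regime, suppose the graph and the bounds $\rho,\ell$ are known, and a simulator returns the rewards and a next state for any $(t,s,a)$. With probability at least $1-\beta$, an $\varepsilon$-MPE can be found in polynomial time from $O(H^3\varepsilon^{-2}\log(2nH/\beta))$ calls.

Appendix C proves the results of this section.

**Limitations and Future Work.** The threshold is sharp over the whole class: the hard instances have time-dependent dynamics, and their degree depends on $\tau_c-\tau$. A fixed degree may allow a lower threshold. The exponent $C$ is very large, so Theorem 3 is a complexity result rather than a practical method. We do not settle computation at $\tau=\tau_c$, or stationary equilibria over an infinite horizon.

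## Appendix

**Proof map.** Theorem 1 follows from the gadgets of Lemma 4. Theorem 2 uses only Lemma 1 and (2). Lemma 2 combines the locality statement in Lemma 3 with the auxiliary Lemmas 5–7. Theorem 3 and Corollary 1 follow from Lemmas 2 and 3.

## A Related Work

**Networked multi-agent reinforcement learning.** Qu et al. (2020, 2022) introduced localized critics. Zhang et al. (2023) proved near-optimality of $k$-hop policies for entropy-regularized teams, with polynomial decay in $k$ and tabular critics. Their argument preserves a class of decaying policies under iteration, and Lemma 2 follows this strategy for interactions of all orders. Zhang et al. (2026) supply the two ideas from which we start. Their problem is cooperative, their bound on the required entropy grows with $n$, and their guarantee retains a feature-approximation error. Chakraborty et al. (2026) split closed-loop influence into a transition term and a softmax term of the form $L/(2\tau)$, as in (3). Here $L$ is determined by equilibrium, which produces the quadratic recursion.

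**Equilibria on networks.** Zhou et al. (2023) treat networked games with a potential and local policy classes. Park et al. (2023) treat separable zero-sum interactions with an enumerated common state. Neuman and Tuschmann (2026) obtain uniqueness and correlation decay under a contraction condition on strongly concave functionals of action processes. Uniqueness conditions for static logit responses are known (Melo, 2022; Wang, 2026), and Lemma 1 is a standard instance. We know of no earlier fully polynomial algorithm or matching hardness threshold for the class in Assumption 1.

**Other related work.** Lemma 7 is Barvinok's (2016) interpolation method. Computing its coefficients on connected sets follows Patel and Regts (2017) and linked-cluster expansions (Rigol et al., 2006). Passing from real contraction to analyticity is familiar from Peters and Regts (2019). Re-centering is inspired by determining modes (Foias and Prodi, 1967).

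## B Proof of the Impossibility Result

Assume $\ell>(1-\rho)^2/2$. All states are $\pm1$. Unless specified otherwise, an agent has one action, zero reward and next state $+1$. Let $\mathrm{clip}_\xi$ be projection onto $[-\xi,\xi]$. Choose a small rational $\xi>0$ such that $c=(1-\xi)^3$ satisfies
$$\ell>\frac{(1-c\rho)^2}{2c}.\tag{8}$$
All rewards below have magnitude at most $\ell\xi/2$, so they are admissible for small $\xi$.

### B.1 Meters and Responders

A *signal* is a function $x(s)$ of boundedly many coordinates with $|x|\le\xi$ and $I(x)\le2$. We define two gadgets on a signal $x$ at time $t$.

A *meter* pays rewards to a designated owner. A *responder* contains a new agent $k$ who chooses $a_k\in\{\pm1\}$ at time $t$, and whose next state has mean
$$\rho x+(1-\xi)a_k.$$
At rank $0$, the meter is empty and the responder receives no reward.

At rank $m+1$, either gadget starts with $M$ new rank-$m$ responders on $x$ at time $t$. Let $y$ be $(1-\xi)\,\mathrm{clip}_\xi$ of the average state of their $M$ agents at time $t+1$.

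- The **meter** pays its owner $\ell x/2$ at time $t$. It then attaches a rank-$m$ meter for the same owner on $y$ at time $t+1$.
- The **responder** pays its agent $k$ the reward $\ell a_kx/2$ at time $t$. It then attaches a rank-$m$ meter for $k$ on $s_ky$ at time $t+1$.

Both $y$ and $s_ky$ are signals, because $I(y)\le2(1-\xi)$ and $I(s_ky)\le I(y)+2\xi$. The total variation between two laws on $\{\pm1\}$ is half the difference of their means. Thus each transition has influence at most $\rho$. An agent receives at most one payment per time step, with influence at most $\ell$. Assumption 1 therefore holds.

On $[-\xi,\xi]$, define $v_0=h_0=0$ and
$$f_m(x)=(1-\xi)\,\mathrm{clip}_\xi\big(\rho x+(1-\xi)\tanh h_m(x)\big),$$
$$v_{m+1}(x)=\tfrac\ell2x+v_m(f_m(x)),\qquad h_{m+1}(x)=\tfrac\ell2x+(1-\xi)v_m(f_m(x)).$$
By induction, these functions are odd, nondecreasing, Lipschitz and differentiable at $0$.

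**Lemma 4 (Gadget behavior).** Fix $m$. In any $\varepsilon$-MPE, from any state $s$ at the gadget's starting time:

- a rank-$m$ meter pays an expected total of $v_m(x(s))+o(1)$;
- a rank-$m$ responder has mean action $\tanh h_m(x(s))+o(1)$.

The errors vanish as $M\to\infty$ and $\varepsilon\to0$, uniformly over the state, equilibrium and surrounding game.

*Proof.* An agent playing $p$ gains $\mathrm{KL}(p\|\sigma(Q))$ from its best one-step deviation. By Pinsker's inequality, its mean action is therefore
$$\tanh\big(\tfrac12(Q(+1)-Q(-1))\big)+O(\sqrt\varepsilon).\tag{9}$$
This proves the case $m=0$.

Assume the claim at rank $m$. Given $s$, the next states of the $M$ responders are independent, with means $\rho x+(1-\xi)\tanh h_m(x)+o(1)$. Hence $\mathbb E|y-f_m(x)|=o(1)$. Applying the claim to the attached meter gives total payment $v_{m+1}(x)+o(1)$.

A responding agent $k$ makes no later decisions, so its continuation value is the payment of its meter. Its next state is independent of $y$ given $(s,a_k)$. Since $v_m$ is odd,
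$$Q_k(a)=\tfrac\ell2ax+\big(\rho x+(1-\xi)a\big)v_m(f_m(x))+o(1).$$
Now apply (9). ∎

Put $L_m=2v_m'(0)$. Since $h_m'(0)\ge(1-\xi)v_m'(0)$, the chain rule gives
$$L_{m+1}\ge\ell+c(\rho+L_m/2)L_m\ge L_m+\ell-\frac{(1-c\rho)^2}{2c}.$$
By (8), $L_m\to\infty$. Fix $m$ with $L_m>16$, and let $g(x)=\tanh v_m(\frac12\mathrm{clip}_\xi x)$. This function is odd and nondecreasing, with $g'(0)=L_m/4>4$. Fix a rational $b>0$ such that $g(b)\ge4b$.

### B.2 Proof of Theorem 1

A Pure-Circuit instance is a possibly cyclic circuit in which every node is the output of exactly one gate, and each gate involves three distinct nodes. The task is to assign values in $\{0,1,\bot\}$ satisfying the following rules.

- **NOR** has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- **PURIFY** has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

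This problem is PPAD-complete (Deligkas et al., 2022). We may assume that each node feeds at most one gate. Indeed, larger fan-out can be routed through a tree of PURIFY gates, which copies values in $\{0,1\}$.

For each node $u$, create a group of $M$ agents. At time $1$, each chooses $a_k\in\{\pm1\}$, which becomes its next state. Let $\bar s_u$ be the group's average state at time $2$. For the output $u$ of a NOR gate with inputs $u',u''$, put
$$\phi_u(\bar s)=-\tfrac12\big(\mathrm{clip}_{2b}\bar s_{u'}+\mathrm{clip}_{2b}\bar s_{u''}\big)-b.$$
For the two outputs of a PURIFY gate with input $u'$, let $\phi_u$ be $\bar s_{u'}+b$ and $\bar s_{u'}-b$, respectively.

Give each agent $k$ in group $u$ a rank-$m$ meter on $\frac12s_k\,\mathrm{clip}_\xi\phi_u$ at time $2$. This is a signal, since $I(\phi_u)\le2$. The degree and horizon are bounded in terms of $m$ and $M$, and the game has size linear in the circuit.

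Take an $\varepsilon$-MPE and fix an initial state. Let $\mu_u$ be the average mean action of group $u$. By Lemma 4, (9) and $\mathbb E|\bar s_u-\mu_u|\le M^{-1/2}$, each agent of the group has mean action $g(\phi_u(\mu))+o(1)$. Fix $M$ and $\varepsilon$ so that the error is at most $b$. Then
$$\phi_u(\mu)\ge b\ \Rightarrow\ \mu_u\ge3b,\qquad\phi_u(\mu)\le-b\ \Rightarrow\ \mu_u\le-3b.\tag{10}$$

Compute $\mu_u$ to accuracy $b/2$. Assign $1$ if the estimate is at least $5b/2$, assign $0$ if it is at most $-5b/2$, and assign $\bot$ otherwise. Value $1$ implies $\mu_u\ge2b$, and value $0$ implies $\mu_u\le-2b$.

At a NOR gate, two zero inputs give $\phi_u=b$, while an input equal to $1$ gives $\phi_u\le-b$. At a PURIFY gate, either $\mu_{u'}+b\ge b$ or $\mu_{u'}-b\le-b$. If $|\mu_{u'}|\ge2b$, both expressions have the sign of $\mu_{u'}$ and magnitude at least $b$. By (10), every gate is satisfied. This proves PPAD-hardness.

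For non-uniqueness, use two groups with $\phi_u=\bar s_{u'}$ and $\phi_{u'}=\bar s_u$. Fix an exact equilibrium from time $2$ onward, which exists by backward induction and Brouwer's theorem. The time-$1$ response map preserves the set where all mean actions are at least $2b$. It also preserves the set where all are at most $-2b$. Each set contains a fixed point. ∎

## C Proofs above the Threshold

Set $A=1-\rho$, $\lambda=\rho+A/2<1$ and $\gamma=A^2/2-\ell$. Then
$$\ell+\lambda A=A-\gamma.\tag{11}$$

### C.1 Proof of Theorem 2

Here $\gamma\ge0$. Suppose inductively that, after every history, equilibrium play from time $t+1$ is unique and Markov, with values of influence at most $A$. Play at time $t$ must be a stage equilibrium. By Lemma 1 it is unique and depends only on $s$.

Iterate the response map from the uniform profile, at all states simultaneously. If $I(p_j)\le A/2$ for all $j$, then $I(\nu_j)\le\rho+A/2=\lambda$. By (2) and (11), $I(Q_i)\le\ell+\lambda A\le A$, so the next iterate again has influence at most $A/2$. These bounds pass to the limit. As $\mathrm{lse}$ is $1$-Lipschitz, the values at time $t$ have influence at most $A$.

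The resulting values solve each agent's Bellman optimality equation against the others. The profile is therefore an equilibrium. ∎

### C.2 Stability of the Critic

Let $D=\Delta^K$, so that $|N_i^K|\le D$.

**Lemma 3 (Locality).** Suppose the response maps at times $t,\dots,H$ are contractions. Then $Q_{i,t}(s,1_T)$ and $G_{i,t}(s,1_T)$ depend on $T$ only through $C_i(T)$. They depend on $s$ only through the coordinates in
$$\Lambda=\bigcup_{j\in C_i(T)\cup\{i\}}N_j^K,$$
and can be computed by running (4) for these agents on these coordinates. For both functions, the inner sum in (5) vanishes when $S$ is not a cluster. There are at most $2^{D(m+1)}$ clusters of $i$ of size at most $m$.

*Proof.* Let $C=C_i(T)$, so $T\cap\Lambda=C$. Suppose the continuation values of all $j\in C\cup\{i\}$ depend only on $s_\Lambda$ and agree under $1_T$ and $1_C$. This holds at time $H+1$.

Their action values involve only next states in $\Lambda$. Those outside $C$ equal $0$. Those in $C$ have laws determined by $s_\Lambda$ and the mixed actions of $C$. Thus the response iteration closes on $C\cup\{i\}$, and (4) preserves the hypothesis.

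If $j\in S\setminus C_i(S)$, then $C_i(T)=C_i(T\setminus\{j\})$ for all $T\subseteq S$. The terms of the inner sum then cancel in pairs.

Finally, breadth-first search encodes a cluster by one subset of $N_j^K$ for each of at most $m+1$ agents $j$. ∎

**Proof of Lemma 2.** We may treat connected components separately. Here $\gamma>0$. The constants in $O(z^2)$ depend only on $(\rho,\ell,\Delta,q)$. We take $z$ small enough for these terms to be absorbed by $\gamma z$ and $(1-\lambda)z$, and then put $K=\lceil z^{-3}\rceil$.

We use backward induction. Assume (6) at time $t+1$. Then $I(V_{i,t+1}(\cdot,w))\le A$ for every $w$, so Lemma 1 applies.

*Step 1: local data.* For $j\in S$ we have $\|\partial_Sf\|\le2^{|S|-1}\|\partial_{\{j\}}f\|$. Hence a function of $s_{N_i}$ satisfies $[f]_i\le ze^z(1+2z)^\Delta I(f)$. In particular,
$$[r_{i,t}]_i\le\ell z+O(z^2),\qquad[P_{i,t}]_i\le\rho z+O(z^2).$$

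*Step 2: the stage equilibrium.* Iterate the response map from the uniform profile, and suppose that $[p_j]_j\le Az/2$ for all $j$. The next-state law is
$$\nu_j=w_j\sum_ap_j(a)P_{j,t}(\cdot\mid s,a)+(1-w_j)\delta_0.$$
It is a cubic polynomial in $(p_j,P_{j,t},w_j)$ and is $1$-Lipschitz in each argument. Since $[w_j]_j=z^2$, Lemma 5(a) gives $[\nu_j]_j\le\lambda z+O(z^2)\le z$. The same bound holds for agent $i$'s own family of laws indexed by its action.

Lemma 5(b), (6) and (11) now give
$$[Q_i]_i\le\ell z+\lambda Az+O(z^2)=(A-\gamma)z+O(z^2).$$
By Lemma 5(a),
$$[\sigma(Q_i)]_i\le\tfrac12(A-\gamma)z+O(z^2)\le Az/2.$$
The bound on $p$ is therefore preserved. Passing to the limit on the finite domain and applying Lemma 5(a) to $\mathrm{lse}$, we obtain
$$[Q_{i,t}]_i,\ [G_{i,t}]_i\le(A-\gamma)z+O(z^2)\le z.\tag{12}$$

*Step 3: extrapolation.* By (12), Lemma 7 applies with $\zeta=z^2$ to $Q_{i,t}$ and $G_{i,t}$ at every fixed state and action. By Lemma 3, its approximant is (5). A choice $m=O(\log(1/\delta))$ makes the error at most $\delta/2$.

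Including numerical error, this proves the first bound in (7). It also shows that
$$e:=U_{i,t}-R_iG_{i,t}(\cdot,\mathbf 1)$$
has $\|e\|_\infty\le\delta$. By (4), this is the second bound in (7).

*Step 4: re-centering.* The function $e$ depends only on $s_{N_i^K}$. Thus $\langle e\rangle=0$ and $[e]_i\le\delta\exp(zK)(1+2z)^D$, which is at most $z^2$ for small $\bar\delta$. Lemma 6 and (12) yield
$$[V_{i,t}]_i\le(1+z)[G_{i,t}]_i+z^2\le Az,\qquad\langle V_{i,t}\rangle\le z[G_{i,t}]_i\le z^2.$$
This is (6) at time $t$. ∎

### C.3 Overall Guarantee

**Proof of Theorem 3.** Evaluate all functions at $w=\mathbf 1$. By (7), each $\widehat\pi_{j,t}$ is within $\delta/2$ of $\sigma(Q_{j,t})$. Let $\widetilde Q_{i,t}$ be (1) with continuation $V_{i,t+1}$ and opponents $\widehat\pi_{-i,t}$. By (2) and (6),
$$\|\widetilde Q_{i,t}-Q_{i,t}\|_\infty\le\delta/2.$$

The best-response backup of $V_{i,t+1}$ is $\mathrm{lse}(\widetilde Q_{i,t})$, which is within $3\delta/2$ of $V_{i,t}$. The backup under $\widehat\pi_i$ equals
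$$\mathrm{lse}(\widehat Q_{i,t})+\sum_a\widehat\pi_{i,t}(a)\big(\widetilde Q_{i,t}(a)-\widehat Q_{i,t}(a)\big),$$
which is within $7\delta/2$ of $V_{i,t}$.

Both backups are non-expansive in the maximum norm. Against Markov opponents, the best-response recursion also covers history-dependent deviations. Hence the gain from deviating at any $(t,s)$ is at most $5H\delta$. Take $\delta=\min\{\bar\delta,\varepsilon/(5H)\}$.

By Lemma 3, each agent needs $2^{O(m)}$ subnetworks, and each table has at most $q^{D(m+1)+1}$ entries. All their coordinates lie within $K(m+1)$ hops of the agent.

It remains to control precision. An error $\eta$ in the continuation tables changes the stage action values by at most $2\eta$, by Lemma 1. With the stored tables $U$ held fixed, it changes (4) by at most $4\eta$. The coefficients in (5) have total magnitude $2^{O(m)}$. Therefore $O(H+\log(1/\delta))$ bits, and as many response iterations per stage, give numerical error at most $\delta/2$. The work per agent is $2^{O(m)}\mathrm{poly}(H)=\mathrm{poly}(H/\varepsilon)$. ∎

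**Proof of Corollary 1.** At each time $t$, query independent uniform pairs $(s,a)$. Each local configuration $(s_{N_i},a_i)$ occurs with probability at least $q^{-\Delta-1}$. By Chernoff and union bounds, $O(\delta^{-2}\log(2nH/\beta))$ queries per time step suffice, with probability $1-\beta$, to observe every local reward and estimate every local transition within $\delta$ in total variation.

The estimated transitions have influence at most $\rho+2\Delta\delta$. For small $\delta$, this is below a fixed $\rho'>\rho$ for which $\tau$ still exceeds the threshold. Run Algorithm 1 on the estimated game with parameter $\rho'$.

By (2), using the true transitions changes $\widetilde Q_{i,t}$ in the preceding proof by at most $\delta$. The deviation gain in the true game is thus at most $7H\delta$. Take $\delta=\Theta(\varepsilon/H)$. ∎

## D Auxiliary Lemmas

**Lemma 5 (Composition).**

(a) Let $\phi$ be smooth on a product of convex sets, equipped with the sum norm. Suppose it is $b_l$-Lipschitz in its $l$-th argument and that $\|D^k\phi\|\le k!\,B^k$ for $k\ge2$. If $\theta=\sum_l[f_l]_i\le1/(2B)$, then
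$$[\phi(f_1,f_2,\dots)]_i\le\sum_lb_l[f_l]_i+2B^2\theta^2.$$
The derivative bound holds for $\sigma$ and $\mathrm{lse}$ with an absolute constant $B$.

(b) Let $\nu_j(s,w)$ be distributions with $[\nu_j]_j\le\theta z$, where $\theta\le1$. Then
$$\big[\mathbb E_{s'\sim\otimes\nu_j(s,w)}V(s',w)\big]_i\le\theta[V]_i+\langle V\rangle.$$
This also holds when one $\nu_j$ is a family indexed by actions.

*Proof.* Fix $S$ and the two points defining a difference $\partial_S$. Let $F$ be the multilinear interpolation of $f$ on the corresponding cube $[0,1]^S$. Its mixed derivative $F_J$ in the coordinates $J\subseteq S$ is an average of $J$-differences, so $\|F_J\|\le\|\partial_Jf\|$. By the fundamental theorem of calculus and Faà di Bruno's formula, the $S$-difference of $\phi(f)$ equals
$$\int_{[0,1]^S}\ \sum_{\{J_1,\dots,J_k\}\text{ partition of }S}D^k\phi(F)[F_{J_1},\dots,F_{J_k}].\tag{13}$$

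(a) The weight of $S$ in $[\cdot]_i$ is at most the product of the weights of its blocks. After summing over $S$, the terms with $k=1$ contribute at most $\sum_lb_l[f_l]_i$. Those with $k\ge2$ blocks contribute at most $k!\,B^k\cdot\theta^k/k!$. Summing the geometric series proves the bound.

On the strip $\|\mathrm{Im}\,u\|_\infty\le1$, we have $|\sum_ae^{u_a}|\ge\cos(1)\sum_ae^{\mathrm{Re}\,u_a}$. So $\sigma$ is holomorphic and bounded there. Cauchy's estimate on a polydisc of radius $1/k$ gives $\|D^k\sigma\|=O(k^k)=O(k!\,e^k)$. The claim for $\mathrm{lse}$ follows from $\nabla\mathrm{lse}=\sigma$.

(b) Regard each switch as drawn from the point mass at its value, and let $\phi$ be the expectation of $V$ under a product measure. This map is affine in each marginal. Each nonzero term of (13) therefore assigns the blocks to distinct coordinates of $V$, forming a set $Y$ with blocks $(J_u)_{u\in Y}$. For a switch $u$, the block must be $\{u\}$.

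A signed measure of mass zero is its total variation times a difference of two distributions. The term is thus at most
$$\|\partial_YV\|\prod_{j\in Y_s}\|\partial_{J_j}\nu_j\|,$$
uniformly over any action index. The triangle inequality gives $d_i(S)\le d_i(Y)+\sum_{j\in Y_s}d_j(J_j)$. Summing over all choices bounds the left side of (b) by
$$\sum_{Y\ne\emptyset}z^{2|Y_w|}e^{zd_i(Y)}\|\partial_YV\|\prod_{j\in Y_s}[\nu_j]_j.$$
The terms with $Y_s\ne\emptyset$ total at most $\theta[V]_i$, and the others total $\langle V\rangle$. ∎

**Lemma 6 (Re-centering).** Let $K\ge z^{-3}$ and $V=R_iG(\cdot,\mathbf 1)+G-R_iG$. Then $[V]_i\le(1+z)[G]_i$ and $\langle V\rangle\le z[G]_i$.

*Proof.* Write $s^k=(s_{N_i^k},0)$. Then $V$ is the average over $1\le k\le K$ of
$$V^k(s,w)=G(s^k,\mathbf 1)+G(s,w)-G(s^k,w).$$
If $d_i(S)>k$, then $\|\partial_SV^k\|=\|\partial_SG\|$. If $d_i(S)\le k$, resetting the distant coordinates one at a time gives
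$$\|\partial_SV^k\|\le1\{S_w=\emptyset\}\,\|\partial_SG\|+\sum_{j:\,d(i,j)>k}\|\partial_{S\cup\{j\}}G\|,$$
where $j$ ranges over state coordinates.

The terms $\|\partial_SG\|$ contribute at most $[G]_i$ to $[V]_i$ and nothing to $\langle V\rangle$. It remains to bound the last sum.

The set $S'=S\cup\{j\}$ determines $j$, its unique farthest state coordinate. Put $x=d(i,j)-d_i(S)$. This set occurs for at most $x$ values of $k$, and the weight of $S$ is $z^{-1}e^{-zx}$ times that of $S'$. Since $xe^{-zx}\le1/z$, the averaged contribution is at most $[G]_i/(Kz^2)\le z[G]_i$. ∎

**Lemma 7 (Extrapolation).** Let $0<\zeta\le1$ and $\alpha=\zeta/2$. Define
$$\psi(u)=-\alpha\log(1-u),\qquad u_0=1-e^{-1/\alpha},\qquad u_1=1-e^{-1-1/\alpha},\qquad\vartheta=u_0/u_1.$$
Let $c_k$ be the degree-$m$ Taylor polynomial of $\psi^k$ at $0$, evaluated at $u_0$. Then $c_k\in[0,1]$.

Suppose $F:\{0,1\}^n\to\mathbb R$ satisfies $\sum_{S\ne\emptyset}\zeta^{|S|}\|\partial_SF\|\le1$, and put $W_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}F(1_T)$. Then
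$$\Big|F(\mathbf 1)-\sum_{|S|\le m}c_{|S|}W_S\Big|\le\frac{2\vartheta^{m+1}}{\zeta(1-\vartheta)}.$$

*Proof.* The Taylor coefficients of $\psi$ are nonnegative and $\psi(u_0)=1$, so $c_k\in[0,1]$.

The polynomial $g(y)=\sum_Sy^{|S|}W_S$ is the multilinear extension of $F$ on the diagonal, and $g(1)=F(\mathbf 1)$. Expanding around $y\in[0,1]$ gives $|g(y+h)-g(y)|\le1$ for complex $|h|\le\zeta$. Also $|g'(y)|\le1/\zeta$ on $[0,1]$. Thus $|g-g(0)|\le2/\zeta$ within distance $\zeta$ of $[0,1]$.

For $|u|\le u_1$, we have $-\alpha\log2\le\mathrm{Re}\,\psi(u)\le1+\alpha$ and $|\mathrm{Im}\,\psi(u)|\le\alpha\pi/2$. Hence $\psi(u)$ lies within $\alpha\sqrt{1+\pi^2/4}\le\zeta$ of $[0,1]$. By Cauchy's estimate, the $l$-th Taylor coefficient of $g\circ\psi$ has magnitude at most $(2/\zeta)u_1^{-l}$ for $l\ge1$.

At $u_0$, the full series equals $F(\mathbf 1)$. Since $\psi(0)=0$, its terms through degree $m$ sum to $\sum_{|S|\le m}c_{|S|}W_S$. The remaining terms are bounded by the stated geometric series. ∎
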